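# Coordination of Multi-Agent Systems under Switching Topologies and Unknown Time-Varying Delays: The Exact Delay Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leader-following coordination of heterogeneous linear agents with local disturbances, under the usual stabilizability, detectability and regulator conditions. The topology switches among finitely many weighted digraphs. From the network, each follower receives only one weighted sum of relative signals. Every term of this sum has its own unknown delay, which may vary arbitrarily fast in a bounded interval of length $J$.

When every graph is rooted at the leader, we prove that coordination is possible if and only if $J<J^*$, where $J^*$ depends on the leader alone. For a scalar reference, $J^*=\pi/\omega$, where $\omega$ is the leader's highest frequency, even if the leader is exponentially unstable. With noise-free measurements and a common clock, one nonlinear law attains this margin without knowing the number of agents, the weights or the delay bounds. The law exchanges discontinuous signals, which is unavoidable in general. We also treat jointly connected graphs and, given the nominal weights and a priori bounds, measurement noise.

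## 1 Introduction

A standard way to make heterogeneous agents track a leader is to estimate the leader's state by a distributed observer and then solve a regulation problem at each agent [1, 2, 3]. Tang [1] combined this design with local disturbance observers. Theorem 1 of [1] gives asymptotic tracking for any detectable linear leader when the topology switches, with a dwell time, among finitely many connected graphs that are undirected between followers. Its observer reads only a weighted sum of relative outputs, and its gain uses a lower bound on the graph eigenvalues. Recently, Chen, Liu and Huang [4] allowed jointly connected undirected graphs, under a bound on the leader's instability. These results assume that measurements arrive without delay.

Delayed relative measurements already appear in [5]. Known delays can be compensated by prediction [6, 7], and irregular delays can be handled when the transmitted estimates carry timing information [8]. Unknown delays are harder. The closest result we know is [9]. It treats a fixed graph, one unknown constant delay bounded by $\bar\tau$, and agents without exponentially growing modes. For undirected graphs its sufficient condition is $\omega\bar\tau<\pi/2$. Unknown nonuniform input delays are considered in [10]. For a single unstable plant, time-invariant linear controllers have a finite delay margin [11], whereas periodic or nonlinear controllers can tolerate a constant unknown delay with any prescribed bound [12, 13]. To our knowledge, the margin of the coordination problem for arbitrarily varying delays has not been determined.

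We determine this margin for the agents and the summed measurement of [1]. Under the local assumptions of that paper, the contributions are the following.

- For switching among finitely many digraphs rooted at the leader, the problem is solvable exactly when the delay range satisfies $J<J^*$ (Corollary 1). The margin does not depend on the network or on the smallest delay. Since $J^*>0$, this contains the solvability conclusion of [1, Theorem 1].
- One observer works throughout this range (Theorem 1). It needs the leader's model, a common clock and exact measurements, but no agent labels and no information about the network or the delays. It also covers graphs that are jointly rooted over windows of length $T_c$ and have a dwell time, provided $J+T_c<J^*$. For $J>0$, this bound cannot be raised (Theorem 2).
- If the nominal weights and bounds on the other data are known, a simpler observer tolerates noise and small weight errors (Theorem 3). In general, the margin cannot be attained with continuous exchanged signals, or with weights ranging over a fixed interval (Proposition 1).

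The construction uses several known ideas: superposition with successive decoding [14], zooming quantizers [15], transmission of lattice residues [16], and set-membership estimation [17]. The connection between zeros of exponential polynomials and observability under irregular sampling is used in [18]. Viewing sampling as a sawtooth delay is standard [19]. The local controller is that of [1].

Section 2 states the problem, and Section 3 contains the results and proofs. Section 4 gives examples, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\iota$ is the first unit vector of $\mathbb R^l$. In a weighted digraph on $\{0,\dots,N\}$, we have $a_{ii}=0$ and $a_{ij}\ge0$, and $a_{ij}>0$ means that there is an edge from $j$ to $i$. The graph is *rooted* if it contains a directed path from node $0$ to every other node.

## 2 Problem formulation

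The followers and their disturbances are

$$\dot x_i=A_ix_i+B_iu_i+E_id_i,\qquad y_i=C_ix_i+D_iu_i\in\mathbb R^l,\qquad \dot d_i=S_id_i,\qquad i=1,\dots,N. \tag{1}$$

The leader, node $0$, is

$$\dot r=Sr,\qquad y_0=Fr,\qquad r\in\mathbb R^n. \tag{2}$$

As in [1], $(F,S)$ is detectable and $S$ has no eigenvalue with negative real part. Hence $(F,S)$ is observable. The tracking errors are $e_i=y_i-y_0$.

Follower $i$ emits a signal $w_i(t)\in\mathbb R^l$. The leader is passive, so $w_0=y_0$. All that follower $i$ obtains from the network is

$$z_i(t)=\sum_{j=0}^Na_{ij}(t)\,(w_i-w_j)\big(t-\tau_{ij}(t)\big),\qquad \tau_{ij}(t)\in[\underline\tau,\bar\tau]. \tag{3}$$

Here $0\le\underline\tau\le\bar\tau<\infty$, and all $w_j$ are set to zero at negative times. The delays are arbitrary measurable functions, unknown to the agents. We call $J=\bar\tau-\underline\tau$ the *delay range*. The weights $a_{ij}(t)$ belong to a graph $\mathcal G_{\sigma(t)}$, where $\sigma$ is piecewise constant and right-continuous.

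**Assumption 1.** The signal $\sigma$ takes finitely many values. There is $T_c\ge0$ such that the union of the graphs over each interval $[t,t+T_c]$ is rooted. If $T_c>0$, then $\sigma$ has a dwell time $\tau_0>0$.

For $T_c=0$, this says that every graph is rooted, and no dwell time is required.

A *distributed control law* is a deterministic causal rule by which each follower computes $u_i$ and $w_i$ from the time $t$ and its own signals $y_i,z_i$. The value $w_i(t)$ uses only data from before $t$, and the closed loop must have a unique solution. The problem is the following. *Find a distributed control law such that $e_i(t)\to0$ for $i=1,\dots,N$, for all initial states and all delays allowed in (3).*

The answer involves one constant. For $x\ne0$, let $\operatorname{gap}(x)$ be the supremum of the lengths of compact intervals in $[0,\infty)$ on which $Fe^{Ss}x$ has no zero. Define

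$$J^*=\inf_{x\ne0}\operatorname{gap}(x),\qquad \omega=\max\{|\operatorname{Im}\zeta|:\zeta\text{ is an eigenvalue of }S\}. \tag{4}$$

The value $J^*=\infty$ is allowed.

**Remark 1.** The observer of [1] is $\dot\eta_i=S\eta_i+L_0z_i$, with $w_i=F\eta_i$ and $\bar\tau=0$. Its graphs satisfy Assumption 1 with $T_c=0$. Thus (3) adds no communication channel to that setting. A follower sees neither the individual terms of the sum nor any time stamp, and it is not told whether the leader is a neighbor.

## 3 Main results

We first reduce the problem to estimating $r$. We then construct the observer, prove that its margin is optimal, and discuss robustness.

The local assumptions are those used in [1].

**Assumption 2.** Each pair $(A_i,B_i)$ is stabilizable, and there are matrices satisfying

$$X_{i1}S_i=A_iX_{i1}+B_iU_{i1}+E_i,\qquad C_iX_{i1}+D_iU_{i1}=0,$$
$$X_{i2}S=A_iX_{i2}+B_iU_{i2},\qquad C_iX_{i2}+D_iU_{i2}=F.$$

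**Assumption 3.** Each pair $\left([C_i\ \ 0],\begin{bmatrix}A_i&E_i\\0&S_i\end{bmatrix}\right)$ is detectable.

Choose gains that make $A_i+B_iK_{i1}$ and $A_{ci}=\begin{bmatrix}A_i+L_{i1}C_i&E_i\\L_{i2}C_i&S_i\end{bmatrix}$ Hurwitz. Put $K_{i2}=U_{i1}-K_{i1}X_{i1}$ and $K_{i3}=U_{i2}-K_{i1}X_{i2}$. Given an estimate $\eta_i$ of $r$, the local controller of [1] is

$$\begin{aligned}
\dot\xi_i&=A_i\xi_i+E_i\zeta_i+B_iu_i-L_{i1}(y_i-C_i\xi_i-D_iu_i),\\
\dot\zeta_i&=S_i\zeta_i-L_{i2}(y_i-C_i\xi_i-D_iu_i),\\
u_i&=K_{i1}\xi_i+K_{i2}\zeta_i+K_{i3}\eta_i.
\end{aligned}\tag{5}$$

**Lemma 1** (cf. [1]). *Let Assumptions 2 and 3 hold, and let $\eta_i$ be piecewise continuous. Then (5) gives $\limsup_{t\to\infty}\|e_i\|\le c\limsup_{t\to\infty}\|\eta_i-r\|$, where $c$ depends only on the local matrices. If $\eta_i-r$ decays exponentially, so does $e_i$.*

**Proof.** The error $(\xi_i-x_i,\zeta_i-d_i)$ evolves with the Hurwitz matrix $A_{ci}$. Put $\bar x_i=x_i-X_{i1}d_i-X_{i2}r$ and

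$$\psi_i=K_{i1}(\xi_i-x_i)+K_{i2}(\zeta_i-d_i)+K_{i3}(\eta_i-r).$$

Assumption 2 gives

$$\dot{\bar x}_i=(A_i+B_iK_{i1})\bar x_i+B_i\psi_i,\qquad e_i=(C_i+D_iK_{i1})\bar x_i+D_i\psi_i.$$

Both claims follow by variation of constants. ∎

The next lemma collects the properties of $J^*$.

**Lemma 2.**

*(a) If $J^*<\infty$, there is $x^*\ne0$ such that $Fe^{Ss}x^*$ has a zero in every compact interval of length $J^*$ in $[0,\infty)$.*

*(b) For each $G\in(0,J^*)$ there are $\Lambda\ge G$ and $\gamma\in(0,1]$ such that every $x$ satisfies $\|Fe^{Ss}x\|\ge\gamma\|x\|$ on some interval $[u,u+G]\subset[0,\Lambda]$.*

*(c) $J^*\ge\pi/\omega$, with equality if $l=1$. Here $\pi/0=\infty$.*

**Proof.** A compact interval that is free of zeros for $x$ is free of zeros for all nearby vectors. So $\operatorname{gap}$ is lower semicontinuous, and it attains its minimum on the unit sphere at some $x^*$. A compact zero-free interval can always be lengthened, which proves (a).

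For (b), each unit vector has a neighborhood on which one interval of length $G$ and one positive lower bound work. Finitely many such neighborhoods cover the sphere.

For (c), let $x\ne0$. By observability, $Fe^{Ss}x$ has a component $f$ that is not identically zero. Collecting its dominant terms gives

$$f(s)=s^de^{as}(\psi(s)+o(1))\quad\text{as }s\to\infty,$$

where $\psi$ is a nonzero real trigonometric sum with frequencies in $[0,\omega]$. If $\omega=0$, then $\psi$ is constant and $\operatorname{gap}(x)=\infty$.

Otherwise fix $G<\pi/\omega$ and $\varepsilon>0$ with $\varepsilon+\omega G/2<\pi/2$. Choose $b$ with $b\cos\varepsilon<\sup|\psi|<b$. We use the following inequality from [20]: an entire function $\psi$ of exponential type at most $\omega$, real and bounded in modulus by $b$ on $\mathbb R$, satisfies $\psi'^2+\omega^2\psi^2\le\omega^2b^2$ there. It shows that $\arccos(\pm\psi/b)$ is $\omega$-Lipschitz.

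By almost periodicity, $|\psi(s_0)|>b\cos\varepsilon$ for arbitrarily large $s_0$. Then $|\psi|\ge b\cos(\varepsilon+\omega G/2)>0$ on $[s_0-G/2,s_0+G/2]$. For large $s_0$, the function $f$ has no zero on this interval. Hence $J^*\ge\pi/\omega$.

If $l=1$ and $\omega>0$, some nonzero output has the form $ce^{as}\cos(\omega s+\theta)$. Its gap is $\pi/\omega$. ∎

We now construct the observer. Each follower adds a piecewise constant tag to its predicted output. The tag encodes the current time slot and the leader states that the follower still considers possible. The follower's own tag returns in (3) with the same delay as the leader's output, and so dates that measurement.

**Design constants.** For an integer $P\ge2$, set $G=\min\{P,(1-1/P)J^*\}$ and take $\Lambda,\gamma$ from Lemma 2(b). Choose an integer $W>\Lambda+2P$, and put

$$T=PW,\qquad \lambda=e^{-P^3T},\qquad \chi=(1+\|F\|)(1+\|S\|)e^{\|S\|T}.$$

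The number $\chi$ bounds $\|e^{\pm Ss}\|$, $\|Fe^{Ss}\|$ and $\|FSe^{Ss}\|$ on $[0,T]$. Choose $h>0$ with $1/h$ an integer, and an integer $M$, such that

$$h\le\frac{\gamma\lambda}{72nP^2\chi^3},\qquad M>8/h. \tag{6}$$

A *packet* is a triple consisting of an integer $m\in[0,T/h)$, an element of $(\mathbb Z/M\mathbb Z)^n$, and a subset of $(\mathbb Z/M\mathbb Z)^n$. Number all packets $1,\dots,R$, and define

$$\beta_*=48P^2\chi,\qquad \delta(\beta)=\frac{h}{2R\beta^R},\qquad g(t)=\max_{0\le s\le t}\|e^{Ss}\|.$$

These objects depend only on $P$, $F$ and $S$.

Let $\mathcal C$ be the set of all sums $\sum_j\epsilon_ja_{ij}$ with $\epsilon_j\in\{-1,0,1\}$, taken over all followers and all graphs. It is finite. Call $P$ *admissible* if:

- $N$, $\bar\tau$ and $\|r(0)\|$ are at most $P$, and $\tau_0\ge1/P$ in case $T_c>0$;
- $\mathcal C\subset[-P,P]$ has at most $P$ elements, any two of which are at least $1/P$ apart;
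- $J+T_c+3/P\le G$.

Under Assumption 1, if $J+T_c<J^*$, every sufficiently large $P$ is admissible. For admissible $P$, each positive weight is at least $1/P$, and $\sum_ja_{ij}\le P$.

A *dictionary* is a finite set of reals containing $0$. It is *$\delta$-accurate* if its entries lie within $\delta$ of distinct elements of $\mathcal C$, which they are said to *represent*, with $0$ representing $0$.

**A run of the observer.** A run is specified by $P$, a base $\beta\ge\beta_*$, an integer starting time $t_0\geq0$, a dictionary $\mathcal D_i$ for each follower, and scales satisfying

$$\mu_0\ge Pg(t_0),\qquad \mu_{k+1}\ge\lambda\mu_k.$$

Block $k$ is $[t_k,t_{k+1})$, where $t_k=t_0+kT$. Initially every follower is *active* and has the estimate $p_i=0$. A follower that *stops* remains stopped for the rest of the run. Ties in the rules below are broken in any fixed way.

Within block $k$, write

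$$s=t-t_k,\qquad \mu=\mu_k,\qquad \bar\mu=\max\{\mu,Pg(t_k)\},\qquad \mathcal L=h\mu\mathbb Z^n.$$

Slot $m$ is the interval $mh\le s<(m+1)h$. An active follower enters the block with $p_i\in\mathcal L$ and the candidate set

$$Q_i=\{q\in\mathcal L:\|q-p_i\|\le2\mu\}.$$

During slot $m$, its packet consists of $m$ and the residues of $p_i$ and $Q_i$ modulo $M\mathcal L$. If this packet has number $\nu$, the follower emits

$$w_i=Fe^{Ss}p_i+\mu\beta^\nu\iota. \tag{7}$$

A stopped follower emits the *alarm* $\bar\mu\beta^{R+1}\iota$.

At each instant $s=mh\in[P,T)$, an active follower reads $z=z_i$ and performs the following steps. They take effect from the next slot.

1. If $\|z\|>4P\mu\beta^R$, stop.
2. For $\nu=R,R-1,\dots,1$, compute
$$o_\nu=\beta^{-\nu}\Big(\iota^Tz/\mu-\sum_{\nu'>\nu}\hat c_{\nu'}\beta^{\nu'}\Big).$$
If an entry of $\mathcal D_i$ is within $1/(2P)$ of $o_\nu$, call it $\hat c_\nu$. Otherwise *store* $o_\nu$ and stop.
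3. For each $\nu$ with $\hat c_\nu\ne0$, lift the residues in packet $\nu$ to their representatives nearest to $p_i$. Denote the result by $(m_\nu,p^\nu,Q^\nu)$, and replace $Q_i$ by $Q_i\cap Q^\nu$. Then keep only those $q\in Q_i$ for which $\|\Gamma(q)\|\le5nP\chi h\mu$, where
$$\Gamma(q)=z-\sum_{\nu:\hat c_\nu\neq0}\hat c_\nu\big[\mu\beta^\nu\iota+Fe^{Sm_\nu h}(p^\nu-q)\big].$$

At the end of the block, an active follower stops if $Q_i$ is empty or has diameter greater than $\lambda\mu/(4\chi)$. Otherwise it picks $q\in Q_i$. Its next $p_i$ is the point of $h\mu_{k+1}\mathbb Z^n$ nearest to $e^{ST}q$.

In Lemmas 3 and 4, Assumption 1 holds, $P$ is admissible, and all dictionaries are $\delta(\beta)$-accurate. For later use, each reading in block $k$ may also contain an additive error of norm at most $h\mu_k$. We write $\bar r=r(t_k)$ and use block time $s$.

Consider a reading by an active follower $i$. Let $s_j$ be the delayed instant in term $j$ of (3). It lies in the current block, because $s\ge P\ge\bar\tau$. Let $\bar s$ be the beginning of the slot containing $s_0$, and put

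$$c_\nu=\sum_ja_{ij}\big(\mathbf 1[i\text{ sends packet }\nu\text{ at }s_j]-\mathbf 1[j\text{ sends packet }\nu\text{ at }s_j]\big).$$

The leader sends no packet. We have $c_\nu\in\mathcal C$ and $\sum_\nu|c_\nu|\le2P$.

**Lemma 3.** *Suppose that every follower active at the start of the block satisfies $\|p_j-\bar r\|\le\mu$.*

*(a) Follower $i$ stops in Step 1 if and only if some $j$ with $a_{ij}>0$ emits the alarm at $s_j$.*

*(b) If Step 2 is reached, then either $\hat c_\nu$ represents $c_\nu$ for every $\nu$, or the follower stores a value within $6P\chi/\beta$ of an element of $\mathcal C$ not represented in $\mathcal D_i$.*

*(c) If Step 3 is reached, every packet used is recovered exactly, and every $q\in Q_i$ satisfies*

$$\|\Gamma(q)-a_{i0}Fe^{S\bar s}(q-\bar r)\|\le4P\chi h\mu. \tag{8}$$

**Proof.** Write each difference in (3) as $(w_i-y_0)-(w_j-y_0)$. An active follower $j$ sending packet $\nu$ has

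$$(w_j-y_0)(s)=\mu\beta^\nu\iota+Fe^{Ss}(p_j-\bar r), \tag{9}$$

and the last term has norm at most $\chi\mu$.

(a) Without an alarm,

$$\|z\|\le2P(\beta^R+\chi)\mu+h\mu\le4P\beta^R\mu.$$

Alarms come only from other followers, so they all enter $z$ with the same sign. Also $\|y_0\|\le\chi\bar\mu$ throughout the block. If an alarm is present, then $\beta>8P^2$ gives

$$\|z\|\ge\bar\mu\beta^{R+1}/P-4P\bar\mu\beta^R>4P\mu\beta^R.$$

(b) By (9), $\iota^Tz/\mu$ differs from $\sum_\nu c_\nu\beta^\nu$ by at most $2P\chi+h$. Suppose that $\hat c_{\nu'}$ represents $c_{\nu'}$ for every $\nu'>\nu$. Then

$$|o_\nu-c_\nu|\le\beta^{-\nu}\big(2P\beta^{\nu-1}+2P\chi+h+R\beta^R\delta(\beta)\big)\le\frac{6P\chi}{\beta}\le\frac1{8P}.$$

Moreover $\delta(\beta)\le1/(8P)$. An entry representing $c_\nu$ is therefore within $1/(4P)$ of $o_\nu$, and every other entry is at distance at least $3/(4P)$. Downward induction on $\nu$ proves (b).

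(c) Now $\hat c_\nu\ne0$ exactly when $c_\nu\ne0$, so each packet used was actually sent. Every point encoded in a sent packet is within $3\mu$ of $\bar r$, hence within $4\mu$ of $p_i$. Since $Mh>8$, lifting recovers it.

Replace each $s_j$ in (9) by the beginning of its slot. This gives

$$\Big\|z-\sum_\nu c_\nu\big[\mu\beta^\nu\iota+Fe^{Sm_\nu h}(p^\nu-\bar r)\big]\Big\|\le(2P\chi+1)h\mu.$$

A term $j\ge1$ of (3) contributes two packets with the same slot number and opposite coefficients. The term $j=0$ contributes only the packet of follower $i$. Hence

$$\sum_\nu c_\nu Fe^{Sm_\nu h}=a_{i0}Fe^{S\bar s}.$$

Finally, each bracket in $\Gamma(q)$ has norm at most $(\beta^R+4\chi)\mu\le2\beta^R\mu$. Replacing $\hat c_\nu$ by $c_\nu$ thus changes $\Gamma(q)$ by at most $h\mu$. Together these facts give (8). ∎

The next lemma shows that the estimates improve despite the delays and the switching.

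**Lemma 4.** *Every follower active at $t_k$ satisfies $\|p_i-r(t_k)\|\le\mu_k$. If no follower stores a value during the run, then no follower stops.*

**Proof.** The bound holds at $t_0$, because $\|r(t_0)\|\le Pg(t_0)$. Suppose it holds at $t_k$. Let $q^*\in\mathcal L$ be nearest to $\bar r$, so that $\|q^*-\bar r\|\le\sqrt n\,h\mu\le\mu$.

The point $q^*$ belongs to every initial candidate set. By (8), it passes every test in Step 3. Induction over the slots shows that it belongs to every transmitted set, and so remains in the set of every active follower.

If follower $i$ passes the diameter test, then by (6) its chosen point satisfies

$$\|q-\bar r\|\le\frac{\lambda\mu}{4\chi}+\sqrt n\,h\mu\le\frac{\lambda\mu}{2\chi}.$$

Its next estimate has error at most $\lambda\mu/2+\sqrt n\,h\mu_{k+1}\le\mu_{k+1}$. This proves the first claim.

Now suppose that nothing is stored. By Lemma 3(a), the first stop can only occur at the end of a block in which all followers were active. Consider such a block. The final sets contain $q^*$, so it suffices to bound their diameters.

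Let $q$ belong to the final set of some follower. Let $\mathcal U_m$ be the set of followers whose candidate sets contain $q$ in slot $m$, where $m=T/h$ refers to the final sets. The sets $\mathcal U_m$ are nonempty and nonincreasing, so they change at most $N-1<P$ times. Hence there are $b\in\{0,\dots,P-1\}$ and a set $\mathcal U$ such that $\mathcal U_m=\mathcal U$ whenever $bW\le mh\le(b+1)W$.

At reading instants in $I=[bW+P,(b+1)W)$, no follower $j\notin\mathcal U$ has an edge to a follower $i\in\mathcal U$. Indeed, such an edge would have $s_j\ge bW$. The set sent by $j$ at $s_j$ lacks $q$, while all sets sent by $i$ up to the reading contain $q$. The packet of $j$ would therefore have a strictly negative coefficient. Step 3 would then remove $q$ from $Q_i$, a contradiction.

Apply Lemma 2(b) to $e^{S(bW+P)}(q-\bar r)$. We obtain an interval $[u,u+G]\subset[bW+P,\,bW+P+\Lambda]$ on which

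$$\|Fe^{Ss}(q-\bar r)\|\ge\gamma\|q-\bar r\|/\chi. \tag{10}$$

Consider the window

$$I'=[u+\bar\tau+h,\ u+\bar\tau+T_c+3h].$$

It lies in $I$, because $T_c+3h\le G$ and $W>\Lambda+2P$. The graphs at its reading instants have a rooted union. This is immediate if $T_c=0$. If $T_c>0$, then $h\le\tau_0$, so each graph occurring in the central part of $I'$ of length $T_c$ also occurs at a reading instant in $I'$.

Thus an edge enters $\mathcal U$ from outside at some reading instant in $I'$, and it must come from the leader. For that reading,

$$s_0\in[u+h,\ u+J+T_c+3h],$$

so $\bar s\in[u,u+G]$. The point $q$ survives this reading, and $a_{i0}\ge1/P$. By (8),

$$\|Fe^{S\bar s}(q-\bar r)\|\le9nP^2\chi h\mu.$$

Combining this with (10) and (6) gives $\|q-\bar r\|\le\lambda\mu/(8\chi)$. Every final set therefore passes the diameter test. ∎

It remains to remove the need to know $P$ and $\mathcal C$. We let $P$ increase slowly and learn the coefficients from the runs that stop.

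**The complete observer.** For each $P$, define decreasing bases $\beta_1,\dots,\beta_{2P^2+1}$ by

$$\beta_{2P^2+1}=\beta_*,\qquad \beta_a=6P\chi/\delta(\beta_{a+1}). \tag{11}$$

Fix any positive, nondecreasing, unbounded function $\phi$. Round $\ell=0,1,\dots$ occupies $[2^\ell,2^{\ell+1})$. It uses the largest integer $P=P(\ell)\in[2,\ell]$ whose design constants satisfy

$$6P^2T\le2^\ell,\qquad P\beta_1^{R+1}\le\phi(2^\ell). \tag{12}$$

Every fixed $P$ eventually satisfies (12), so $P(\ell)\to\infty$.

At the start of the round, each dictionary is reset to $\{0\}$. The followers then perform $2P^2+1$ consecutive runs, each consisting of $\lfloor2^\ell/(3P^2T)\rfloor$ blocks. Run $a$ uses the base $\beta_a$ and the scales $\mu_k=Pg(t_0)\lambda^k$, where $t_0$ is its starting time.

After a run ending at time $t_e$, a follower adds its stored value, if any, to its dictionary. It records $e^{-St_e}p_i$ if it is still active, and $0$ otherwise. Let $\hat r_i^\ell$ be the coordinatewise median of its records in the round, and set

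$$\eta_i(t)=e^{St}\hat r_i^\ell,\qquad 2^{\ell+1}\le t<2^{\ell+2}. \tag{13}$$

Outside the runs, $w_i=0$. Wherever (13) is undefined, including after the finitely many rounds for which no $P$ qualifies, $\eta_i=0$.

We can now state the main theorem.

**Theorem 1.** *Let Assumptions 1–3 hold and let $J+T_c<J^*$. Then (5) with the complete observer solves the coordination problem. For all initial states and all delays allowed in (3):*

- *$\eta_i-r$ tends to zero faster than every exponential;*
- *$e_i$ tends to zero exponentially;*
- *$\|w_i(t)\|\le\phi(t)g(t)$ for all large $t$.*

*The observer is the same for all followers and depends only on $F$, $S$ and $\phi$.*

**Proof.** Every bounded time interval contains finitely many readings, and each reading affects only later slots. The closed loop is therefore well defined, also in rounds where $P$ is not admissible.

Consider a round so late that $P=P(\ell)$ is admissible. We claim that the dictionaries in run $a$ are $\delta(\beta_a)$-accurate. This holds for $a=1$. If it holds for $a$, then Lemmas 3 and 4 apply to that run. A stored value is within $6P\chi/\beta_a=\delta(\beta_{a+1})$ of an element not yet represented. Since $\delta(\beta_a)\le\delta(\beta_{a+1})$, the claim follows for $a+1$.

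Each follower thus stores at most $|\mathcal C|\le P$ values in the round. So at most $NP\le P^2$ runs contain a stored value. By Lemma 4, no follower stops in the remaining runs, and these form a strict majority.

Each run lasts at least $2^\ell/(6P^2)$. Its final scale is therefore at most

$$P\,e^{2\|S\|2^\ell}e^{-P2^\ell/6}.$$

In a run without stops, every record differs from $r(0)$ by at most $P\exp\{(4\|S\|-P/6)2^\ell\}$. Each coordinate of the median obeys the same bound. By (13),

$$\|\eta_i(t)-r(t)\|\le\sqrt n\,P\exp\{(8\|S\|-P/6)2^\ell\},\qquad 2^{\ell+1}\le t<2^{\ell+2}.$$

Here $2^\ell>t/4$, $P\le\ell$ and $P\to\infty$. This proves the first assertion, and Lemma 1 gives the second.

During an admissible round, $\mu\le\bar\mu\le Pg(t)$ and $\|y_0(t)\|\le\|F\|Pg(t)$. By (9) and the definition of the alarm, $\|w_i(t)\|\le P\beta_1^{R+1}g(t)$. The last assertion follows from (12). ∎

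The next theorem shows that no other design has a larger margin.

**Theorem 2.** *The following statements hold even for laws designed with full knowledge of the graphs, the switching signal and the delay bounds.*

*(a) If $J\ge J^*$, no distributed control law solves the problem, whatever the network.*

*(b) If $J>0$ and $J+T_c>J^*$, there is a network satisfying Assumption 1 with this $T_c$ on which no distributed control law solves the problem.*

**Proof.** Take $x^*$ from Lemma 2(a), and let $Z$ be the set of nonnegative zeros of $f(s)=Fe^{Ss}x^*$. Define

$$\mathcal H=[0,\bar\tau)\cup\bigcup_{s\in Z}[s+\underline\tau,s+\bar\tau].$$

We use the same delay $\tau(t)$ on all edges. For $t\in\mathcal H$ with $t\ge\bar\tau$, let $t-\tau(t)$ be the last point of $Z$ in $[t-\bar\tau,t-\underline\tau]$. At all other times, let $\tau(t)=\bar\tau$.

Suppose that the leader has outgoing edges only at times in $\mathcal H$. The leader's delayed output then contributes zero to every $z_i$, both for $r(0)=0$ and for $r(0)=x^*$. With the other initial states fixed, the followers behave identically in the two cases. Tracking in both cases would imply $f(t)\to0$. By observability this gives $e^{St}x^*\to0$, which the spectrum of $S$ excludes.

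In case (a), $\mathcal H=[0,\infty)$, so this argument applies to every network.

In case (b), put $\theta=\frac12\min\{J,\,J+T_c-J^*\}$. On each cell $[k\theta,(k+1)\theta)$ contained in $\mathcal H$, connect the leader to all followers. On the other cells, use the empty graph. This signal has dwell time $\theta$.

It remains to check that every interval $[t,t+T_c]$ contains a rooted instant. If $t<\bar\tau-\theta$, the graph at $t$ is rooted. Otherwise the interval $[t-\bar\tau+\theta,\ t+T_c-\underline\tau-\theta]$ lies in $[0,\infty)$ and has length at least $J^*$, so it contains some $s\in Z$. Then $[t,t+T_c]$ meets $[s+\underline\tau+\theta,\ s+\bar\tau-\theta]$, where the graph is rooted. ∎

Theorems 1 and 2(a), together with Lemma 2(c), give the exact margin.

**Corollary 1.** *Let Assumptions 2 and 3 hold, and let the topology switch among finitely many rooted digraphs. The coordination problem is solvable if and only if $\bar\tau-\underline\tau<J^*$. For $l=1$, this condition is*

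$$\omega\,(\bar\tau-\underline\tau)<\pi.$$

**Remark 2.** Compared with [1, Theorem 1], Corollary 1 allows unknown delays, directed graphs and switching without a dwell time, and its law needs no eigenvalue bound. The price is a nonlinear observer with a common clock and very large design constants. We make no claim of practical efficiency. When $J=0$, we also do not claim that the restriction on $T_c$ in Theorem 1 is necessary; see [4].

The learning of coefficients relies on exact measurements. When some data are known, it can be omitted, and the observer tolerates errors.

**Theorem 3.** *Let Assumptions 1–3 hold and let $J+T_c<J^*$. Suppose that $\mathcal C$ and an admissible $P$ are known. There are $\delta_*,c>0$, depending only on $P$, the system matrices and the local gains, with the following property. For each given $\bar v\ge0$, there is a distributed control law that achieves*

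$$\limsup_{t\to\infty}\big(\|e_i(t)\|+\|w_i(t)-y_0(t)\|\big)\le c\,\bar v$$

*whenever each $z_i$ contains additive noise of norm at most $\bar v$ and each actual weight differs from $a_{ij}(t)$ by at most $\delta_*$. For $\bar v=0$, the convergence is exponential.*

**Proof.** Use one infinite run with

$$t_0=0,\qquad \beta=\beta_*,\qquad \mathcal D_i=\mathcal C,\qquad \mu_k=\max\{P\lambda^k,\,2\bar v/h\}.$$

In block $k$, feed $\eta_i=e^{Ss}p_i$ to (5).

Suppose first that the total error in each reading is at most $h\mu_k$. Every element of $\mathcal C$ is represented, so nothing is stored by Lemma 3(b). By Lemma 4, no follower stops, and throughout block $k$,

$$\|\eta_i-r\|\le\chi\mu_k,\qquad \|w_i-y_0\|\le2\beta^R\mu_k. \tag{14}$$

Now set $\delta_*=h/(8P\beta^R)$, and suppose there is a first reading whose error exceeds $h\mu_k$. The signals emitted up to that instant depend only on earlier readings, so they satisfy (14). The error in this reading is then at most

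$$\bar v+4N\delta_*\beta^R\mu_k\le h\mu_k,$$

a contradiction. Hence (14) always holds, and Lemma 1 completes the proof. ∎

Our results use jumps in $w_i$ and a finite set of nominal weights. Neither feature can be dropped in general.

**Proposition 1.** *Let $N=1$, $\underline\tau=0$, $\dot r=ar$ and $y_0=r\in\mathbb R$, with $a>0$. Thus $J^*=\infty$.*

*(a) If $a_{10}\equiv1$ and $e^{aJ/2}\ge13$, no law that always produces a continuous $w_1$ on $[0,\infty)$ solves the problem.*

*(b) If $\kappa>0$ and $e^{aJ/2}\ge6(1+\kappa)/\kappa$, no single law solves the problem for all piecewise constant weights $a_{10}(t)\in[1,1+\kappa]$.*

**Proof.** Fix a law and all initial states except $r(0)$, and put $T_k=kJ/2$. We construct $z_1$ and nested compact intervals $\Theta_k$ such that every $r(0)=\theta\in\Theta_k$ produces this $z_1$ on $[0,T_k)$ under some allowed delays and weights. Start with $\Theta_1=[0,1]$ and $z_1=0$ on $[0,T_1)$, using the delay $J$.

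At stage $k$, the data determine $w_1$ on $[0,T_k]$ and the value $y_1(T_{k-1})$. One of the two outer thirds $\Theta'$ of $\Theta_k$ satisfies

$$|y_1(T_{k-1})-\theta e^{aT_{k-1}}|\ge\tfrac16|\Theta_k|e^{aT_{k-1}}\quad\text{for all }\theta\in\Theta'. \tag{15}$$

Write $f_\theta(s)=w_1(s)-\theta e^{as}$. We make $z_1$ constant on $[T_k,T_{k+1})$ by holding the delayed instant at one point of $[T_{k-1},T_k]$. The resulting delays lie in $[0,J]$.

(a) The difference $f_\theta(T_k)-f_\theta(T_{k-1})$ is affine in $\theta$. At some endpoint $\theta'$ of $\Theta'$, its modulus is at least $\frac12|\Theta'|e^{aT_k}(1-e^{-aJ/2})$. Let the new value of $z_1$ be the mean of $f_{\theta'}(T_k)$ and $f_{\theta'}(T_{k-1})$. Let $\Theta_{k+1}$ consist of the points of $\Theta'$ within $\frac14|\Theta'|(1-e^{-aJ/2})$ of $\theta'$. For each such $\theta$, the new value lies between $f_\theta(T_{k-1})$ and $f_\theta(T_k)$. By continuity, $f_\theta$ attains it on $[T_{k-1},T_k]$.

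(b) Choose an endpoint $\theta'$ of $\Theta'$ that maximizes $|f_\theta(T_k)|$. The maximum is at least $\frac12|\Theta'|e^{aT_k}$. Let the new value of $z_1$ be $f_{\theta'}(T_k)$. Let $\Theta_{k+1}$ consist of the points of $\Theta'$ within $\kappa|\Theta'|/(2+2\kappa)$ of $\theta'$. For each such $\theta$, the required weight $f_{\theta'}(T_k)/f_\theta(T_k)$ lies in $[1,1+\kappa]$.

In both cases, the hypothesis gives $|\Theta_{k+1}|e^{aT_k}\ge|\Theta_k|e^{aT_{k-1}}$. For $r(0)\in\bigcap_k\Theta_k$, inequality (15) yields $|e_1(T_{k-1})|\ge1/6$ for every $k$. ∎

**Remark 3.** Part (a) covers the observer of [1] with any gain. It also covers every adaptive or nonlinear observer whose emitted signal is a continuous function of a continuous state.

## 4 Examples

The following conclusions are consequences of the theorems and do not rest on simulation.

The example in [1] has three mass-damper-spring followers with ramp, constant and harmonic disturbances. Its topology alternates between two rooted graphs, and its leader is

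$$\dot r_1=r_2,\qquad \dot r_2=-r_1,\qquad y_0=r_1.$$

Here $J^*=\pi$. The same law handles delays that vary arbitrarily and independently on each edge in $[0,3.1]$, or in $[1000,1003.1]$.

No law handles all delays in $[0,\pi]$. With $\tau(t)=t-\pi\lfloor t/\pi\rfloor$, the references $0$ and $\sin t$ produce identical measurements.

If $S$ is replaced by $S+10I$, the references grow like $e^{10t}$, but the margin remains $\pi$. If instead $F=I$, no nonzero output vanishes, and the margin is infinite.

The margin is also infinite whenever $S$ has real spectrum. Thus, for polynomial and real exponential references, Theorem 1 applies to all bounded delays and to every network satisfying Assumption 1.

## 5 Conclusions

For heterogeneous linear agents satisfying the standard local conditions and switching among finitely many rooted digraphs, we found the exact range of unknown time-varying delays under which coordination from summed relative signals is possible. The margin is determined by the zeros of the leader's outputs, and it equals $\pi/\omega$ for scalar references. With a common clock and exact measurements, one observer attains it without knowledge of the network. The exact margins for continuous emitted signals and for weights varying in an interval remain open.

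## References

[1] Y. Tang, "Coordination of multi-agent systems under switching topologies via disturbance observer based approach," arXiv:1601.03290, 2016.

[2] Y. Su and J. Huang, "Cooperative output regulation with application to multi-agent consensus under switching network," *IEEE Trans. Syst., Man, Cybern. B*, vol. 42, 2012.

[3] Z. Meng, T. Yang, D. V. Dimarogonas, and K. H. Johansson, "Coordinated output regulation of heterogeneous linear systems under switching topologies," arXiv:1402.2583, 2014.

[4] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[5] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[6] M. Lu and L. Liu, "Distributed feedforward approach to cooperative output regulation subject to communication delays and switching networks," *IEEE Trans. Autom. Control*, vol. 62, 2017.

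[7] "When classical predictors fail: an exact network outflow predictor for heterogeneous multi-agent systems with communication delays," arXiv:2512.24735.

[8] A. Abdessameud and A. Tayebi, "Cooperative output regulation of linear multi-agent systems with communication constraints," arXiv:1610.01461, 2016.

[9] X. Wang, A. Saberi, A. A. Stoorvogel, H. F. Grip, and T. Yang, "Consensus in the network with uniform constant communication delay," *Automatica*, vol. 49, 2013.

[10] "Scale-free protocol design for output synchronization of heterogeneous multi-agent subject to unknown, non-uniform and arbitrarily large input delays," arXiv:2004.13014, 2020.

[11] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[12] D. E. Miller and D. E. Davison, "Stabilization in the presence of an uncertain arbitrarily large delay," *IEEE Trans. Autom. Control*, vol. 50, 2005.

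[13] D. L. Gaudette and D. E. Miller, "Stabilizing a SISO LTI plant with gain and delay margins as large as desired," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[14] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[15] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[16] R. Zamir, S. Shamai, and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[17] F. C. Schweppe, "Recursive state estimation: Unknown but bounded errors and system inputs," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[18] L. Y. Wang, C. Li, G. Yin, L. Guo, and C.-Z. Xu, "State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[19] E. Fridman, A. Seuret, and J.-P. Richard, "Robust sampled-data stabilization of linear systems: An input delay approach," *Automatica*, vol. 40, 2004.

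[20] R. J. Duffin and A. C. Schaeffer, "Some inequalities concerning functions of exponential type," *Bull. Amer. Math. Soc.*, vol. 43, 1937.
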